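# The generalization cost of adaptive batch sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch stochastic gradient descent (SGD) can choose its batch size from the current training loss. Sievert and Shah showed that this reaches a small training loss with the model updates of gradient descent and the gradient computations of SGD. This work determines what happens to the test loss. Consider smooth convex losses, $n$ examples and $T\le n$ model updates, at the noise level for which $T$ updates are appropriate. Up to logarithmic factors, the worst-case excess test loss of their method is $1/T+T/n$, while predetermined batch sizes obtain $1/T$. The method is therefore statistically optimal up to $\sqrt n$ updates, and can overfit almost completely at $n$ updates. The upper bound holds for every rule that keeps the accumulated gradient noise under control, however it depends on the data. Restricting the method to doubling the batch size restores the rate $1/T$.

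## 1 Introduction

Mini-batch SGD minimizes a training loss $F(w)=\frac1n\sum_{i=1}^n f(w;z_i)$ through the model updates

$$w_{k+1}=w_k-\frac{\gamma}{B_k}\sum_{j=1}^{B_k}\nabla f(w_k;z_{i_{k,j}}),\tag{1}$$

where the indices $i_{k,j}$ are independent and uniform. Sievert and Shah (2019) proposed the batch size

$$B_k=\min\left\{B_{\max},\ \left\lceil \frac{c}{F(w_k)-F^\star}\right\rceil\right\},\tag{2}$$

where $F^\star$ is the optimal training loss. The cap $B_{\max}$ comes from their practical implementation.

Their theorems concern the training loss. The goal of training is a small test loss $P(w)=\mathbb E_z f(w;z)$, and their experiments measure test performance. In those experiments a predetermined geometric schedule ends with better test accuracy than the adaptive implementation. They leave this difference, and the generalization of variable batch sizes, unexplained.

### 1.1 Contributions

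Can the choice of batch size make a model overfit? There are good reasons to expect not. The batch size does not change the expected update. For smooth convex losses every update is non-expansive, which is the usual explanation for why SGD generalizes. However, that explanation compares two runs with the same schedule, and rule (2) reads the whole training set before every update.

This work does the following:

- Bounds the test loss of any data-dependent batch size rule. Each bit of information in the schedule costs $\tilde O(1/n)$, in every dimension.
- Shows that rule (2) itself attains this bound. It can overfit even when all its batch sizes agree to within a factor $1+o(1)$.
- Shows that a doubling version of rule (2) generalizes as well as a predetermined schedule, up to logarithms.

Section 3 fixes the setting, Section 4 states the bounds and Section 5 gives the doubling rule. All proofs are in the appendices.

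## 2 Related work

**Adaptive batch sizes.** Batch sizes can grow on a fixed schedule (Friedlander and Schmidt, 2012; Smith et al., 2018) or follow the gradient variance (Byrd et al., 2012). Kaplan et al. (2020) fit the critical batch size to a power of the loss. Gao et al. (2020) increase the batch size in stages triggered by an error criterion, much like the rule in Section 5. These works do not bound the overfitting caused by reusing a finite training set.

**Stability.** Hardt et al. (2016) showed that SGD is stable on smooth convex losses, and Lei and Ying (2020) obtained fast rates under low noise. The closest positive result is by Nikolakakis et al. (2023), who prove optimal generalization bounds for arbitrary *data-independent* batch schedules. Theorem 4 shows that independence matters even when only the size of the batch depends on the data.

London (2017) allows data-dependent hyperparameters by combining stability with PAC-Bayes. One can also take a union bound over schedules in the tail bound of Feldman and Vondrák (2019). That multiplies a stability coefficient of order $T/n$ by roughly $T$ bits, which is vacuous at $T=\sqrt n$. This product is unavoidable in tail bounds based on uniform stability alone (Nguyen-Cung and Nguyen, 2026). Our bound is smaller by a factor of about $T$. It uses the self-bounding property of smooth losses, as in Srebro et al. (2010).

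**Overfitting in convex problems.** Feldman (2016) used codes to construct convex losses with bad empirical minimizers. The "traps" in Appendix B adapt this idea. Amir et al. (2021) and Vansover-Hager et al. (2025) steer gradient methods to such minimizers using non-smooth losses. Our losses are smooth and the step size is stable, so the steering has to come from the batch size. The mechanism resembles the drift caused by a state-dependent temperature in physics (Büttiker, 1987).

## 3 Preliminaries

The examples $z_1,\dots,z_n$ are i.i.d., $n\ge3$, and $f_i=f(\cdot\,;z_i)$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log n$.

**Definition 1.** A *$(\beta,R,\sigma)$-problem* has convex, $\beta$-smooth losses $f(\cdot\,;z)$ on $\mathbb R^d$. Its test loss has a minimizer $w^\star$ with $\|w_0-w^\star\|\le R$ and $\mathbb E\|\nabla f(w^\star;z)\|^2\le\sigma^2$.

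We run $T\le n$ updates with $\gamma=1/\beta$ and output $\bar w=\frac1T\sum_{k<T}w_k$. The indices $i_{k,j}$ form a table, and batch $k$ consists of the first $B_k$ entries of row $k$.

**Definition 2.** A *rule* chooses $B_k$ as any function of the training set and of rows $0,\dots,k-1$. Its *schedule* is the sequence $(B_0,\dots,B_{T-1})$.

In rule (2), $F^\star$ is the minimum of $F$ over the ball of radius $R$ around $w_0$, and $B_k=B_{\max}$ if $F(w_k)\le F^\star$. In our lower bound, $F^\star$ is also the global minimum.

**Definition 3.** The noise level *matched to $T$ updates* is $\sigma_T=\beta R\sqrt n/T$.

At this level the minimax statistical error $\sigma_TR/\sqrt n$ equals gradient descent's error $\beta R^2/T$. Taking $c$ of order $\sigma_T^2/\beta$ makes the batch size about $n/T$ at that error, which is SGD's budget of $n$ gradient computations.

Finally, write $\xi_i=\nabla f_i(w^\star)$, $\ \bar\xi=\frac1n\sum_i\xi_i$ and $\hat\sigma^2=\frac1n\sum_i\|\xi_i\|^2$. Define

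$$D_z(w)=f(w;z)-f(w^\star;z)-\langle\nabla f(w^\star;z),w-w^\star\rangle\ge0,$$

with $D_i=D_{z_i}$ and $\hat D=\frac1n\sum_iD_i$. Note that $\mathbb E_zD_z(w)=P(w)-P(w^\star)$.

## 4 Generalization

Table 1 summarizes the results.

| Batch sizes | Training gap | Excess test loss | at $T=\sqrt n$ | at $T=n$ |
|---|---|---|---|---|
| Predetermined, $B_k\ge n/T$ | $1/T$ | $1/T$ | $n^{-1/2}$ | $n^{-1}$ |
| Rule (2) | $1/T$ | $1/T+T/n$ | $n^{-1/2}$ | $1$ |
| Doubling (Section 5) | $1/T$ | $1/T$ | $n^{-1/2}$ | $n^{-1}$ |

*Table 1: Worst-case rates over $(1,1,\sigma_T)$-problems, tight up to logarithmic factors.*

### 4.1 Upper bound

We start with an arbitrary rule.

**Theorem 1.** *Consider a $(\beta,R,\sigma)$-problem and a rule whose schedule always lies in a finite set $\mathcal A$, fixed before the data are drawn. Let*

$$H=\log(n|\mathcal A|),\qquad \rho^2=R^2+\frac{\sigma^2T^2}{\beta^2n}+\mathbb E\Big[\frac{\hat\sigma^2}{\beta^2}\sum_{k<T}\frac1{B_k}\Big].$$

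*For any $\delta\ge1/n$, with probability at least $1-\delta$,*

$$P(\bar w)-P(w^\star)\le\frac{C\beta\rho^2}{\delta}\left(\frac1T+\frac{H\log^3n}{n}\right).$$

A predetermined schedule has $H=\log n$. If also $B_k\ge n/T$ and $\sigma\le\sigma_T$, then $\rho^2\le3R^2$, which recovers the known first row of Table 1. Any rule with $B_k\le n^2$ has $H\le3T\log n$.

**Key Lemma.** Theorem 1 follows from a bound that holds for all schedules at once. Let $a_{k,i}$ be the fraction of batch $k$ equal to index $i$, and put

$$A_i=\sum_{k<T}a_{k,i},\qquad \Gamma_i=\frac1\beta\sum_{k<T}a_{k,i}\|\nabla f_i(w_k)\|,\qquad \mathcal E=\sum_{i=1}^n(8+A_i)\Gamma_i^2 .$$

Here $\Gamma_i$ is the total length of the moves caused by example $i$.

**Lemma 2.** *With probability at least $1-n^{-2}$, the run of every schedule in $\mathcal A$ satisfies, for all $k<T$,*

$$P(w_k)-P(w^\star)\le80\,\hat D(w_k)+C\beta\,\frac{H\log n}{n}\left(\mathcal E+\|w_k-w^\star\|^2\right).$$

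The proof deletes a random fraction $p$ of the examples *after* the schedule has been chosen. This moves the model by about $\sqrt{p\mathcal E}$, and the deleted examples then serve as a validation set. A different $p$ is used for each quantile of the loss.

**Corollary 3.** *There is an absolute constant $\lambda_0$ such that the following holds. On any $(\beta,R,\sigma_T)$-problem, rule (2) with $c\ge\lambda_0\sigma_T^2/\beta$ and $n/T\le B_{\max}\le n^2$ satisfies, with probability at least $9/10$,*

$$P(\bar w)-P(w^\star)\le C\beta R^2\left(\frac1T+\frac{T\log^4n}{n}\right).$$

The proofs are in Appendix A.

### 4.2 Lower bound

Theorem 1 allows a rule designed to leak the training set. Rule (2) only reacts to one number, and does so monotonically. Nevertheless, it is as bad as the theorem allows.

**Theorem 4.** *Fix $\lambda>0$. Let $n$ be large, $\sqrt n\le T\le n$, $L=\lceil\log n\rceil$ and $b=\lceil nL^{36}/T\rceil$. There is a $(\beta,R,\sigma_T)$-problem in dimension $d\le T$ on which rule (2), with $c=\lambda\sigma_T^2/\beta$ and any $B_{\max}\in[2b,\infty]$, has the following properties with probability $1-o(1)$:*

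1. *Every batch size is $(1+o(1))b$.*
2. *Every iterate has $F(w_k)-F^\star\le\beta R^2/T$.*
3. *For both $w=\bar w$ and $w=w_T$,*
$$P(w)-P(w^\star)\ge\frac{\beta R^2\,T}{n\,L^{300}}.$$

The overfitting comes entirely from the feedback. Suppose such a schedule is recorded and replayed on an independent training set. Then it is predetermined, and Theorem 1 gives excess test loss $\tilde O(\beta R^2/T)$.

The proof, in Appendix B, makes SGD evaluate a Boolean circuit. Each gate owns a coordinate of the model and a few training examples, which carry a sign. Drawing one of them briefly raises or lowers the training loss, according to its sign and the gate's inputs. This changes the next batch size, and hence the chance that the next batch contains an example that blocks a small move of the gate's coordinate. On average, the coordinate drifts toward the gate's correct output.

The circuit computes an error-correcting encoding of which examples are in the training set. A smooth convex loss can then be zero on the examples that are present and large on those that are absent.

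**Corollary 5.** *Fix $\lambda\ge\lambda_0$, and take $c=\lambda\sigma_T^2/\beta$ and $B_{\max}=2b$, so that rule (2) uses $\tilde O(n)$ gradient computations. For large $n$ and every $T\le n$, the smallest excess test loss that it guarantees with probability $9/10$ on all $(\beta,R,\sigma_T)$-problems is*

$$\tilde\Theta\left(\beta R^2\Big(\frac1T+\frac Tn\Big)\right).$$

In terms of $\sigma=\sigma_T$, this is the optimal rate $\sigma R/\sqrt n$ multiplied by $1+(\beta R/\sigma)^2$. Below $\sigma=\beta R$, the guarantee of the tuned method gets worse as the noise decreases.

## 5 Practical considerations

Theorem 1 charges for the information in the schedule, which suggests a repair. Let $\hat B_j$ be the value of (2) at $w_j$. The *doubling rule* uses

$$B_k=\min\left\{B_{\max},\ 2^{\lceil\log_2\max_{j\le k}\hat B_j\rceil}\right\}.$$

The training loss still decides when the batch size grows, but it makes only $O(\log n)$ such decisions.

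**Corollary 6.** *Under the assumptions of Corollary 3, the doubling rule satisfies, with probability at least $9/10$,*

$$P(\bar w)-P(w^\star)\le C\beta R^2\left(\frac1T+\frac{\log^5n}{n}\right).$$

With $B_{\max}=\lceil n/T\rceil$, this rule uses gradient descent's number of model updates and at most $2n$ gradient computations. Its test loss is optimal up to logarithms at every noise level $\sigma_T$.

## 6 Conclusion & Future work

This work determines the worst-case test loss of loss-adaptive batch sizes on smooth convex problems. Adapting at every model update costs $\tilde\Theta(T/n)$, and adapting only by doubling costs $\tilde O(1/n)$.

Theorem 4 is asymptotic and its logarithmic factors are very large. It shows that predetermined schedules can generalize better than adaptive ones, but it does not explain any particular experiment. Future work includes reducing these factors, and extending the lower bound to rolling averages of batch losses and to rules based on the gradient norm.

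## A Upper bounds

Rescale so that $\beta=1$. We use three standard facts about a convex, 1-smooth function $f$:

- Its gradient is co-coercive: $\langle\nabla f(w)-\nabla f(y),w-y\rangle\ge\|\nabla f(w)-\nabla f(y)\|^2$.
- A gradient step of size at most 2 is non-expansive.
- If $f\ge0$, then $\|\nabla f\|^2\le2f$, so $\sqrt{2f}$ is 1-Lipschitz.

### A.1 Deleting many examples

**Lemma 7.** *Fix the training set, the table and the schedule. Let $I$ contain each index independently with probability $p\le1/8$, and let $\theta_i=\mathbf 1\{i\notin I\}/(1-p)$. Define $y_0=w_0$ and $y_{k+1}=y_k-\sum_i\theta_ia_{k,i}\nabla f_i(y_k)$. Then $\mathbb E_I\|w_K-y_K\|^2\le p\,\mathcal E$ for all $K\le T$.*

*Proof.* Put $v_k=w_k-y_k$, $\ g_{k,i}=\nabla f_i(w_k)$, $\ u_{k,i}=g_{k,i}-\nabla f_i(y_k)$ and $p'=p/(1-p)$. Then

$$v_{k+1}=v_k-\sum_i\theta_ia_{k,i}u_{k,i}+e_k,\qquad e_k=\sum_i(\theta_i-1)a_{k,i}g_{k,i}.$$

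Since $\sum_i\theta_ia_{k,i}\le8/7$,

$$\Big\|e_k-\sum_i\theta_ia_{k,i}u_{k,i}\Big\|^2\le5\|e_k\|^2+\frac54\cdot\frac87\sum_i\theta_ia_{k,i}\|u_{k,i}\|^2 .$$

Co-coercivity therefore gives

$$\|v_{k+1}\|^2\le\|v_k\|^2-\frac12\sum_i\theta_ia_{k,i}\|u_{k,i}\|^2+2\langle e_k,v_k\rangle+5\|e_k\|^2.\tag{3}$$

The $g_{k,i}$ do not depend on $I$, and the $\theta_i$ are independent with mean 1 and variance $p'$. Hence $\sum_k\mathbb E\|e_k\|^2\le p'\sum_i\Gamma_i^2$.

For the inner product, fix $i$. Let $y^{\rm keep}$ and $y^{\rm del}$ be the runs with $i\notin I$ and $i\in I$, all other choices being equal. Then $\mathbb E[(\theta_i-1)v_k]=p\,\mathbb E[y_k^{\rm del}-y_k^{\rm keep}]$. The update without example $i$ is non-expansive, so

$$\|y_k^{\rm del}-y_k^{\rm keep}\|\le\frac1{1-p}\sum_{j<k}a_{j,i}\|\nabla f_i(y_j^{\rm keep})\|.$$

Let $U_i=\mathbb E\big[\theta_i\sum_{j<K}a_{j,i}\|u_{j,i}\|^2\big]$, which is the expectation of the inner sum given $i\notin I$. By Cauchy–Schwarz, for $k<K$,

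$$\|\mathbb E[(\theta_i-1)v_k]\|\le p'\big(\Gamma_i+\sqrt{A_iU_i}\big).$$

Summing (3) over $k<K$ now gives

$$\mathbb E\|v_K\|^2\le\sum_i\Big(7p'\Gamma_i^2+2p'\Gamma_i\sqrt{A_iU_i}-\tfrac12U_i\Big)\le\sum_i(7p'+2p'^2A_i)\Gamma_i^2\le p\,\mathcal E.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Let $r_z=\sqrt{2D_z}$ and $r_i=r_{z_i}$. These functions are 1-Lipschitz and vanish at $w^\star$. Define the upper quantile

$$Q_w(q)=\sup\{v:\Pr\nolimits_z(r_z(w)\ge v)\ge q\},$$

and define $\hat Q_w$ likewise for the empirical distribution. Then $Q_w(q)$ is 1-Lipschitz in $w$, and

$$\int_0^1Q_w^2=2\big(P(w)-P(w^\star)\big),\qquad\int_0^1\hat Q_w^2=2\hat D(w).$$

Put $\Lambda=\log(5n^4|\mathcal A|)\le6H$. Fix a schedule in $\mathcal A$, an index $k<T$ and a level $q\in\{\frac12,\frac14,\dots\}$ with $q\ge128\Lambda/n$. Take $I$ and $y_k$ from Lemma 7 with $p=16\Lambda/(nq)\le1/8$.

Call $I$ *bad* if $|I|\ge pn/2$ but fewer than $pnq/4$ indices $i\in I$ have $r_i(y_k)\ge Q_{y_k}(q)$. The schedule is fixed, so $y_k$ does not depend on the examples in $I$. A Chernoff bound gives $\Pr(I\text{ bad})\le e^{-pnq/16}=e^{-\Lambda}$.

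There are at most $n^2|\mathcal A|$ choices of schedule, index and level. By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ over the training set and the table, $\Pr_I(I\text{ bad})\le1/5$ for all of these choices. Fix such a training set and table.

Let $J=\{i:r_i(w_k)>\hat Q_{w_k}(q/20)\}$, so $|J|\le nq/20$. Each of the following has probability at most $1/5$ over $I$:

- $I$ is bad;
- $|I|<pn/2$, by a Chernoff bound;
- $|I\cap J|\ge pnq/4$, by Markov's inequality;
- $\|w_k-y_k\|^2>5p\mathcal E$, by Lemma 7.

Some $I$ avoids all four. For this $I$ there is an $i\in I\setminus J$ with $r_i(y_k)\ge Q_{y_k}(q)$. Using the Lipschitz property twice,

$$Q_{w_k}(q)\le r_i(w_k)+2\|w_k-y_k\|\le\hat Q_{w_k}(q/20)+2\sqrt{5p\mathcal E}.$$

Quantiles are non-increasing, so

$$\int_q^{2q}Q_{w_k}^2\le2q\,\hat Q_{w_k}(q/20)^2+40pq\,\mathcal E\le80\int_{q/40}^{q/20}\hat Q_{w_k}^2+\frac{640\Lambda}{n}\mathcal E.$$

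Sum over the at most $\log_2n$ levels. The remaining part of $[0,1]$ has length at most $256\Lambda/n$, and there $Q_{w_k}\le\|w_k-w^\star\|$. ∎

### A.3 Proof of Theorem 1

Let $d_k=\|w_k-w^\star\|$ and $V=\sum_{k<T}1/B_k$. Write $\mathbb E_k$ for expectation given the training set and rows $0,\dots,k-1$.

The update is $w_{k+1}=w_k-G_k-\zeta_k$, where $G_k=\sum_ia_{k,i}\nabla D_i(w_k)$ and $\zeta_k=\sum_ia_{k,i}\xi_i$. Convexity and co-coercivity give $\langle\nabla D_i(w),w-w^\star\rangle\ge\max\{D_i(w),\|\nabla D_i(w)\|^2\}$. Therefore

$$2\langle G_k,w_k-w^\star\rangle\ge\tfrac12\sum_ia_{k,i}D_i(w_k)+\tfrac32\|G_k\|^2.$$

Also $\|G_k+\zeta_k\|^2\le\frac32\|G_k\|^2+3\|\zeta_k\|^2$, while $\mathbb E_k\zeta_k=\bar\xi$ and $\mathbb E_k\|\zeta_k\|^2\le\|\bar\xi\|^2+\hat\sigma^2/B_k$. Using $2\|\bar\xi\|d_k\le d_k^2/T+T\|\bar\xi\|^2$,

$$\mathbb E_kd_{k+1}^2\le\Big(1+\frac1T\Big)d_k^2-\frac12\hat D(w_k)+4T\|\bar\xi\|^2+\frac{3\hat\sigma^2}{B_k}.$$

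Since $\mathbb E\|\bar\xi\|^2\le\sigma^2/n$, unrolling gives

$$\mathbb E\sum_{k<T}\Big(\hat D(w_k)+\frac{d_k^2}{T}\Big)\le C\rho^2.\tag{4}$$

Next we bound $\mathcal E$. Each $a_{k,i}\in[0,1]$ has conditional mean $1/n$ and conditional variance at most $1/(nB_k)$. Thus $\mathbb Ee^{A_i}\le(1+2/n)^T\le e^2$, and $\max_iA_i\le C\log n$ with probability at least $1-n^{-2}$.

From $\|\nabla f_i\|\le\|\xi_i\|+\sqrt{2D_i}$ we get $\Gamma_i^2\le2A_i^2\|\xi_i\|^2+4A_i\sum_ka_{k,i}D_i(w_k)$. On the event above, $\mathcal E\le CX\log^2n$, where

$$X=\sum_iA_i^2\|\xi_i\|^2+\sum_{k,i}a_{k,i}D_i(w_k).$$

Given the training set, $A_i-T/n$ is a sum of martingale differences. So the first sum has expectation at most $\sigma^2T^2/n+\mathbb E[\hat\sigma^2V]$. Together with (4), this gives $\mathbb EX\le C\rho^2$.

Apply Lemma 2 to the realized schedule, average over $k$, and use convexity of $P$. With probability at least $1-2n^{-2}$,

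$$P(\bar w)-P(w^\star)\le\frac{80}{T}\sum_{k<T}\hat D(w_k)+\frac{CH\log^3n}{n}\Big(X+\frac1T\sum_{k<T}d_k^2\Big).$$

Markov's inequality at level $\delta/3$ completes the proof. ∎

### A.4 Proof of Corollaries 3 and 6

Both rules use batch sizes at least as large as (2). Modify them to use $B_{\max}$ throughout if $\hat\sigma^2>20\sigma_T^2$, an event of probability at most $1/20$. The modified rules satisfy

$$\frac{\hat\sigma^2}{B_k}\le\frac{\hat\sigma^2}{B_{\max}}+\frac{20}{\lambda_0}\big(F(w_k)-F^\star\big)_+ .$$

We have $F(w)=F(w^\star)+\langle\bar\xi,w-w^\star\rangle+\hat D(w)$, so $F^\star\ge F(w^\star)-2R\|\bar\xi\|$. Consequently

$$\big(F(w_k)-F^\star\big)_+\le\hat D(w_k)+\frac{d_k^2+R^2}{T}+2T\|\bar\xi\|^2 .$$

By (4), the sum of these gaps has expectation at most $C\rho^2$. This holds for every rule and gives the training column of Table 1. It also gives $\rho^2\le3R^2+20C\rho^2/\lambda_0$, so $\rho^2\le6R^2$ when $\lambda_0$ is large enough.

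Rule (2) has at most $n^{2T}$ schedules. A doubling schedule is non-decreasing and takes values in a set of size $O(\log n)$, so there are at most $(T+1)^{O(\log n)}$ of them. Apply Theorem 1 with $\delta=1/20$. ∎

## B Lower bounds

This appendix proves Theorem 4 and Corollary 5. Asymptotic notation refers to $n\to\infty$ with $\lambda$ fixed, and is uniform in $T$, the update and the coordinate. Set

$$m=L^{36},\quad h=L^{25},\quad \mu=L^{-3},\quad \kappa=\mu^2/2,\quad \varepsilon=\frac{\kappa}{300h^2}=\Theta(L^{-56}).$$

Then $b=(1+o(1))nm/T$ and $b\ge m$. Let $K$ be the power of two in $(T/(2L^{150}),\,T/L^{150}]$, and let $M=10K$.

The theorem is invariant under rescaling the model and the loss. We may therefore take

$$\beta=1,\qquad R^2=\frac{bL^4T^2}{\lambda n}=\Theta(TL^{40}),\qquad\text{so that}\qquad c=bL^4,\quad\sigma_T^2=bL^4/\lambda.$$

### B.1 A circuit

Represent true and false by $+1$ and $-1$. A *gate* $g$ outputs the sign of $\psi_g(x)=\pm x_v\pm x_{v'}\pm1$, where $v,v'$ are earlier nodes, possibly equal. This includes AND, OR, NOT and copying. On Boolean inputs, $|\psi_g|\ge1$.

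**Lemma 8.** *There is a circuit with $O(KL)$ gates and depth $O(L^2)$, in which each node feeds at most two gates, that maps distinct strings of $K$ bits to strings of $M$ bits at Hamming distance at least $M/4$.*

Spielman (1996) constructs more efficient encoders. The following simple one is enough here.

*Proof.* We build linear codes of length $10K'$ and relative distance $1/4$ for $K'=1,2,4,\dots,K$. For $K'=1$, repeat the bit. Otherwise, encode the two halves of the message and concatenate. A nonzero message gives relative weight at least $1/8$.

Form each new bit independently: sample 16 positions of the concatenation, keep each with probability $1/2$, and take the parity. For a nonzero message, the new bit is 1 with probability at least $\frac12(1-(7/8)^{16})\ge0.44$. By Hoeffding's inequality, the relative weight is below $1/4$ with probability at most $e^{-0.72K'}<2^{-K'}$. So some choice works for all messages.

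This uses $O(KL)$ gates and depth $O(L)$. Trees of copying gates reduce the fan-out to two, multiplying the size by $O(1)$ and the depth by $O(L)$. ∎

Add one more input, the *clock*, and copy it through a binary tree. For each code bit and for its negation, add an *output gate* that takes the AND with its own copy of the clock. Let $\mathcal V$ be the set of all nodes and $\mathcal O$ the set of $2M$ output gates.

For an input string $\chi$, let $\mathcal O(\chi)$ be the output gates that are true when the clock is true. Then

$$|\mathcal O(\chi)|=M,\qquad|\mathcal O(\chi)\setminus\mathcal O(\chi')|\ge M/4\quad\text{for }\chi'\ne\chi.\tag{5}$$

### B.2 The problem

The model is $w=(\phi,u,t,hx)$. Here $\phi$ and $u$ are scalars, $t$ has one coordinate per gate, and $x\in\mathbb R^{\mathcal V}$. The dimension is $O(KL)\le T$. Because of the factor $h$, a gradient step changes $x$ by $-h^{-2}\nabla_xf$. We start from $\phi=R/2$, $u=0$, $t=0$ and $x=-\mathbf 1$.

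The distribution is uniform on $n$ points. Each point $z$ has a type and a linear function $\ell_z$:

| Type | Number of points | $\ell_z(w)$ |
|---|---|---|
| marker $j$, for each non-clock input $j$ | $1$ | $hx_j$ |
| $(g,s)$, for each gate $g$ and sign $s$ | $m$ | $st_g$ |
| pulse | $\lceil n/b\rceil$ | $u$ |
| filler | all others | $0$ |

Markers and gate points have total probability $O(KLm/n)=o(1/b)$. Non-fillers therefore have probability $(1+o(1))/b$.

Define the convex function

$$W(w)=\sum_g\sum_{s=\pm1}\Big[\underbrace{\big(st_g+\tfrac{s}{30}\psi_g(x)-\tfrac34\big)_+}_{\text{read}}+\underbrace{\big(st_g-\tfrac{s}{300}x_g-u-\tfrac38\big)_+}_{\text{write}}\Big].$$

Its Moreau envelope $W^\mu(w)=\min_y\{W(y)+\|y-w\|^2/(2\mu)\}$ is nonnegative, convex and $1/\mu$-smooth. Put

$$\Phi(w)=\frac{4L^4}{R^2}\phi^2+\frac{1-\mu}{2}u^2+\frac14\|t\|^2+\frac{h^2}{8}\operatorname{dist}\big(x,[-1,1]^{\mathcal V}\big)^2-\frac{h^2L}{T}x_{\rm clock}+\kappa W^\mu(w).$$

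For each string $\chi$, let

$$X_\chi=\{x:\ x_g\le1.01\text{ for }g\in\mathcal O(\chi),\ \ x_g\le-0.99\text{ for }g\in\mathcal O\setminus\mathcal O(\chi)\}.$$

Let $\mathcal C_j$ be the closed convex hull of the sets $X_\chi$ with $\chi_j$ true. Marker $j$ has the *trap* $\tau_j(w)=\frac{h^2}{8}\operatorname{dist}(x,\mathcal C_j)^2$, and $\tau_z=0$ for all other points. The loss is

$$f(w;z)=\Phi(w)-b\,\ell_z(w)+\tau_z(w).$$

**Smoothness.** Each loss is convex. Apart from $\kappa W^\mu$, the four blocks of $w$ are separate and have smoothness at most $o(1)$, $1-\mu$, $1/2$ and $1/2$. The term $\kappa W^\mu$ adds at most $\mu/2$. So each loss is 1-smooth.

**Radius.** Let $\omega=|u|+\|t\|+h\operatorname{dist}(x,[-1,1]^{\mathcal V})$. The linear terms of $P$ are $O(1+\omega)$ in absolute value, because $hbKL/n=o(1)$ and $h^2L/T=o(1)$. Hence

$$P(w)\ge\frac{4L^4}{R^2}\phi^2+\frac{\omega^2}{24}+\mathbb E_z\tau_z(w)-O(1+\omega).\tag{6}$$

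At $(0,0,0,-h\mathbf 1)$ we have $P=O(1)$. So a minimizer $w^\star$ exists and $|P(w^\star)|=O(1)$. It has $\phi=0$, $\omega=O(1)$ and $\mathbb E_z\tau_z=O(1)$. Its distance from $w_0$ is at most $R/2+O(h\sqrt{KL})\le R$.

**Noise.** The gradient at $w^\star$ has mean zero, and $\Phi$ does not depend on $z$. Therefore

$$\mathbb E\|\nabla f(w^\star;z)\|^2\le2b^2\Pr(\text{non-filler})+4\,\mathbb E_z\tau_z(w^\star)=O(b)\le\sigma_T^2.$$

This is thus a $(1,R,\sigma_T)$-problem.

### B.3 Typical samples and tables

Let $\chi_j$ be true if marker $j$ is in the training set. With probability $1-o(1)$:

- each marker occurs at most $L$ times, and at least $K/4$ markers are absent;
- each type $(g,s)$ occurs $m+O(L\sqrt m)$ times;
- pulses have empirical frequency $\hat p=(1+o(1))/b$.

The number of absent markers has mean $(1/e+o(1))K$ and variance at most $K$, so Chebyshev's inequality applies. The other claims follow from Chernoff and union bounds.

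Fix such a training set. The argument around (6) applies to $F$ as well. So $F$ has a global minimizer within distance $R$ of $w_0$, and $|F^\star|=O(1)$.

Consider only the first $2b$ columns of the table. Call an initial block of rows *regular* if each row has at most $L$ non-fillers and any two entries belonging to the same gate are more than $L$ rows apart. Regularity does not depend on the signs. A *window* is a set of $\lceil T/L^4\rceil$ consecutive rows. With probability $1-o(1)$:

- **(T1)** The first $T$ rows are regular.
- **(T2)** Each gate occurs at most $10m^2$ times in these rows.
- **(T3)** In the first $\lfloor b/2\rfloor$ columns of every window, each gate occurs at least $m^2/(2L^4)$ times, and each present marker at least $m/(4L^4)$ times.

For (T1), a row has at most 3 non-fillers on average, so it has more than $L$ with probability at most $3^L/L!=n^{-\omega(1)}$. The expected number of close pairs from the same gate is $O(KL\cdot TL\cdot(m^2/T)^2)=O(L^{-4})$. Claims (T2) and (T3) follow from Chernoff and union bounds.

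### B.4 One model update

Until Section B.7 we study the run with the traps removed from both the gradients and the training loss, keeping the same number $F^\star$. Let $F^\circ$ be the training loss without traps.

Let $N_k=1$ if batch $k$ contains no pulse and $N_k=0$ otherwise, with $N_{-1}=1$. Gate $g$ has *age $a$ and sign $s$* at time $k$ if it was last drawn in batch $k-1-a$, with sign $s$.

**Lemma 9.** *If rows $0,\dots,k-1$ are regular, then at $w_k$:*

1. *$\omega=O(L)$, and hence $\|x\|_\infty\le1+o(1)$.*
2. *$u=o(1)$ if $N_{k-1}=1$, and $u\ge1-o(1)$ otherwise.*
3. *A gate of age $a$ and sign $s$ has $t_g=2^{-a}(s+O(1/L))$. A gate never drawn has $t_g=0$.*
4. *The read term $(g,s)$ is positive exactly when $g$ has sign $s$ and age 0. The write term is positive exactly when $g$ has sign $s$ and age 0 or 1, and $N_{k-1}=1$. Moreover, $\nabla W^\mu=\nabla W$, $\ \|\nabla W\|\le6L$ and $W^\mu=W-O(1/L)$.*
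5. *$F^\circ(w_k)-F^\star=L^4+O(L^2)$ and $|b/B_k-1|\le1/L$.*

*Proof.* We use induction, assuming only part 4 and the bound on $b/B_j$ at times $j<k$. The implied constants therefore do not grow with $k$.

The quadratic terms multiply $u$ by $\mu$, $t$ by $1/2$, and the distance of $x$ from the cube by $3/4$. Each of the at most $L$ non-fillers in batch $j$ moves one coordinate of $w$ by $b/B_j$. The clock term and $\kappa W^\mu$ move $w$ by $o(1)$. This gives parts 1 and 2.

The term $\kappa W^\mu$ changes $t_g$ only at ages 0 and 1, by at most $2\kappa$. A gate has age at least $L$ when it is drawn again. This gives part 3.

By parts 1–3, each affine function inside $W$ has the sign stated in part 4 and absolute value at least $0.05$. At most $3L$ of them are positive, and each has gradient norm at most 2. The point $w_k-\mu\nabla W(w_k)$ therefore lies in the same linear piece of $W$ as $w_k$, and so it attains the minimum defining $W^\mu$. Thus $\nabla W^\mu=\nabla W$ and $W^\mu=W-\frac\mu2\|\nabla W\|^2$, which gives part 4.

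Finally, $\phi=(1-8L^4/R^2)^kR/2$, so the first term of $\Phi$ is $L^4-o(1)$. All other terms of $F^\circ-F^\star$ are $O(L^2)$. Since $c=bL^4$ and $b\ge L^{36}$, part 5 follows. ∎

While the rows are regular, $x$ therefore changes in only four ways:

- A draw of $(g,s)$ in batch $k$ adds $\varepsilon s(N_k+N_{k+1})$ to $x_g$ over the next two updates. It also adds $-10\varepsilon s\nabla\psi_g$ to $x$.
- A draw of marker $j$ adds $(1+o(1))/h$ to $x_j$.
- Every update adds $L/T$ to the clock.
- The cube penalty, which we call the *wall*, moves each coordinate a quarter of the way toward $[-1,1]$.

### B.5 The batch size creates a drift

Fix a gate $g$. Let $k_1<k_2<\cdots$ be the indices $k<T$ such that rows $0,\dots,k$ are regular and batch $k$ contains $g$. Let $s_r$ be the sign drawn in batch $k_r$.

Condition on rows $0,\dots,k_r$, except for the sign $s_r$. Then $s_r=+1$ with probability $\frac12+O(L/\sqrt m)$. Let $w^\pm$ and $B^\pm$ be the two possible values of $w_{k_r+1}$ and $B_{k_r+1}$. Lemma 9 applies to both.

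The models $w^\pm$ differ only in the coordinate $t_g=\pm b/B_{k_r}+O(2^{-L})$. Their quadratic terms differ by $O(2^{-L})$ and their linear terms by $O(m^2/T)$. Both differences are $o(\kappa)$. Evaluating $W$ gives

$$F^\circ(w^+)-F^\circ(w^-)=\kappa\Big(\frac{\psi_g(x)}{15}-\frac{N_{k_r}x_g}{150}+o(1)\Big),$$

where $x$ is taken at time $k_r+1$. Define

$$\Delta_r=\tfrac12\big[(1-\hat p)^{B^+}-(1-\hat p)^{B^-}\big].$$

If $\psi_g(x)\ge1/2$, the loss difference is at least $\kappa/40$. Rule (2) then gives

$$B^--B^+\ge\Omega(b\kappa/L^4)-1=\Omega(bL^{-10}).$$

Since $\hat pB^\pm=1+o(1)$, this implies $\Delta_r=\Omega(L^{-10})$. The case $\psi_g(x)\le-1/2$ is symmetric. Thus

$$|\psi_g(x)|\ge\tfrac12\quad\Longrightarrow\quad\Delta_r\operatorname{sign}\psi_g(x)\ge\Omega(L^{-10}).\tag{7}$$

The three variables

$$s_r,\qquad s_rN_{k_r},\qquad s_rN_{k_r+1}-\Delta_r$$

are bounded by 2 and have conditional mean $O(L/\sqrt m)$. They are determined before row $k_{r+1}$, because $k_{r+1}>k_r+L$. Set them to zero if $k_r$ does not exist.

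By Azuma's inequality and a union bound, with probability $1-o(1)$ all their partial sums over $r\le10m^2$, for all gates, are $O(m^{3/2}L)$. Fix this event together with (T1)–(T3). Note that $\varepsilon m^{3/2}L=O(1/L)$, and that each node is read by at most two gates. Consequently, over any time interval and for every node $v$,

$$\text{change in }x_v=\text{drift}+\text{wall moves}+o(1).\tag{8}$$

For a gate, the drift is the sum of $\varepsilon\Delta_r$ over the times $k_r+1$ in the interval. For a marker input, it is $(1+o(1))/h$ per draw. For the clock, it is $L/T$ per update.

### B.6 SGD evaluates the circuit

The wall pushes $x_v$ down only when $x_v>1$, and up only when $x_v<-1$. A single update changes $x_v$ by $o(1)$. Equation (8) therefore has two consequences.

**(a)** *If all drift terms of $v$ up to some time are nonpositive, then $x_v=-1+o(1)$ up to that time.* To see this, apply (8) from just after the last time at which $x_v\le-1$.

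**(b)** *Suppose that from time $k$ on, the drift terms of $v$ are nonnegative and sum to at least 3 over the first window. Then $x_v=1+o(1)$ at all times after that window.* Indeed, $x_v$ must exceed 1 during the window, or else (8) would raise it to at least $2-o(1)$. Now apply (8) from just after the last time at which $x_v>1$. The same statement holds with signs reversed.

An absent marker has no drift, so its input stays at $-1+o(1)$. By (T3), a present marker has drift $\Omega(m/(hL^4))\to\infty$ in each window. Its input is $1+o(1)$ after the first window.

Now suppose that both inputs of a gate stay within $o(1)$ of their correct values. By (7) and (T3), its drift has the correct sign, and its size per window is

$$\Omega\big(\varepsilon\cdot m^2L^{-4}\cdot L^{-10}\big)=\Omega(L^2).$$

By (b), the gate is correct up to $o(1)$ one window later and stays so. These errors do not accumulate with depth, because (7) only needs $|\psi_g|\ge1/2$. By induction on depth, all code bits and their negations are correct from time $O(T/L^2)$ on.

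The clock equals $\min\{1,-1+kL/T\}+o(1)$ at time $k$. By (7) and (a), all its copies stay at $-1+o(1)$ until time $T/(2L)$, when the code bits are already correct.

An output gate outside $\mathcal O(\chi)$ therefore always has an input equal to $-1+o(1)$, so $\psi_g\le-1+o(1)$ throughout. By (a), it stays at $-1+o(1)$.

The clock is $1+o(1)$ from time $2T/L$ on. Applying (b) along the clock tree, every gate in $\mathcal O(\chi)$ equals $1+o(1)$ from time $3T/L$ on.

### B.7 Proof of Theorem 4

Section B.6 shows that $x\in X_\chi$ at all times. For every marker $j$ in the training set, $X_\chi\subseteq\mathcal C_j$. Its trap therefore has zero value and zero gradient along the run. By induction on $k$, the run with traps is identical to the run without them.

Lemma 9 now gives $B_k=(1+o(1))b$ and $F(w_k)-F^\star\le2L^4\le R^2/T$. These are parts 1 and 2 of the theorem.

Let $w$ be $w_T$ or $\bar w$. Since $3T/L=o(T)$, its coordinates satisfy

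$$\sum_{g\in\mathcal O(\chi)}x_g=(1+o(1))M.$$

Let $j$ be an absent marker. Every set $X_{\chi'}$ in the definition of $\mathcal C_j$ has $\chi'\ne\chi$. By (5), the same sum is at most $1.01M-2\cdot M/4=0.51M$ on each of these sets, and hence on $\mathcal C_j$. It follows that $\operatorname{dist}(x,\mathcal C_j)\ge0.4\sqrt M$.

At least $K/4$ markers are absent. In (6), the first term is $L^4-o(1)$, which absorbs both $P(w^\star)=O(1)$ and $\omega^2/24-O(1+\omega)\ge-O(1)$. Therefore

$$P(w)-P(w^\star)\ge\mathbb E_z\tau_z(w)\ge\frac{K}{4n}\cdot\frac{h^2}{8}\cdot0.16M=\Omega\Big(\frac{T^2}{nL^{250}}\Big)=\Omega\Big(\frac{R^2T}{nL^{290}}\Big).$$

For large $n$, this proves part 3. ∎

### B.8 Proof of Corollary 5

The upper bound is Corollary 3. For $T\ge\sqrt n$, the lower bound is Theorem 4.

For $T<\sqrt n$, the term $1/T$ dominates. Take $f(w;z)=\beta w^2/(4T)$ on $\mathbb R$ with $w_0=R$. Whatever the batch sizes, every iterate is at least $R/2$. The excess test loss is therefore at least $\beta R^2/(16T)$. ∎
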